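\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\area}{\operatorname{area}}
\newcommand{\one}{\mathbf 1}
\newcommand{\YAC}{\mathcal Y_{\rm AC}}
\newcommand{\XAC}{\mathcal X_{\rm AC}}

\begin{document}

\title{The Price of Convexity for Time-Coupled TSO-DSO Flexibility Regions: Matching Bounds in Lightly Loaded AC Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distribution operators describe their flexibility region (FR) by convex inner approximations. This paper asks how much of the exact AC region any such approximation can retain when storage couples the periods. The answer is determined up to constant factors, independent of network size and horizon, for lightly loaded radial or meshed networks with lossless storage, an operating margin, and loads and reactances commensurate with converter ratings and resistances. The best area ratio per period is the smaller of one and $W/\ell$. Here $\ell$ is the line loss at full activation, and $W$ is the power that the network can dispose of by curtailing, storing, or circulating it. With one storage plant and no curtailment, the ratio therefore decays as the inverse of the horizon, however small the losses. A virtual battery attains the optimal order, and adding one loss curve per period restores a constant ratio at every horizon. A second result covers high retention at any loading. If a base schedule has an affine reserve policy for $\tau$ times the rated losses, the second-order cone relaxation shrunk by $\tau/(1+\tau)$ is exactly AC feasible, and above an explicit value of $\tau$ the exact FR is star-shaped. The shrinking factor cannot be improved.
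\end{abstract}

\section{Introduction}

Storage and other converter-interfaced resources allow a distribution system operator (DSO) to vary the active and reactive power that it exchanges with the transmission system operator (TSO). The set of exchanges that can be realized is the flexibility region (FR) \cite{silva,capitanescu}. To be used in scheduling, its description should contain only deliverable points, and it is usually required to be convex. The AC power flow equations make the FR non-convex, so the two requirements together discard some flexibility. Part of the loss may be due to the algorithm that builds the description. The rest is due to convexity itself, and no algorithm can recover it. This paper quantifies that unavoidable part.

\subsection{Flexibility Aggregation Problems}

The closest work is that of Liu and Paolone \cite{liu}. For one period and a radial network, they use the augmented relaxation of \cite{nick} to give conditions under which a traced curve encloses only AC feasible points. They then extract a numerically convex subset, which keeps between 46\% and 99\% of the reference area in their tests. No bound on this ratio is proved. Conservativeness, meshed networks, time coupling, and cost curves are listed there as open directions.

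Time-coupled FRs are commonly approximated by virtual batteries \cite{hao}, homothets \cite{zhao}, boxes \cite{chen}, or ellipsoids \cite{cui}, with the network omitted or linearized. The region being approximated is then convex, so these models cannot reveal a price of convexity. Dai \emph{et al.} \cite{dai} point out that linearization errors accumulate over time, and develop non-convex surrogates with local error bounds. Convex restrictions \cite{lee,nazirgrid} certify sets of nodal injections under the exact equations. The image of such a set at the interface need not be convex.

Related effects are known for conversion losses in batteries without a network. The convex restriction of \cite{nazirbat} becomes more conservative as the horizon grows. A fleet can realize a convex model by charging some units while discharging others \cite{elsaadany}, and a single unit becomes convex after a nonlinear change of variables \cite{altaha}. The circulating currents and the loss curve used below are network counterparts of the last two ideas. To our knowledge, no earlier work bounds the size of \emph{all} convex subsets of a time-coupled AC region.

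\subsection{Contribution of the Paper}

The contributions are the following.
\begin{enumerate}
\item \textit{Matching bounds on retention:} Under light loading and assumptions A1--A3 below, Theorem~\ref{thm-main} determines the best area ratio of a convex inner approximation up to constants independent of network size and horizon. Meshes, shunts, and time-varying loads are allowed. For radial networks the answer is a closed formula in the resistances and ratings.

\item \textit{Optimal formats:} Under the same assumptions, a virtual battery with a memoryless dispatch is as large, up to these constants, as any convex set dispatched with full foresight. A non-convex variant with one loss curve per period retains a constant ratio even when every convex set fails to do so.

\item \textit{Explicit construction with guaranteed retention:} Given an affine reserve policy, Theorem~\ref{thm-shrink} turns a possibly inexact second-order cone programming (SOCP) relaxation into an AC feasible convex set with a cost bound. With enough reserve, the exact FR is star-shaped and so has no holes.
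\end{enumerate}

\section{Problem Statement}

\subsection{Notations and Definitions}

The network is balanced and connected, and consists of $\Pi$ branches with positive series resistance. Bus 0 is the slack bus, with $V_0=1$, and the other buses are $l=1,\dots,L$. Let $\mathbf Z$ be the inverse of the admittance matrix of the series elements, after deleting the slack row and column. It is symmetric, and $\mathbf R=\Re\mathbf Z$ is positive definite. The total shunt susceptance at bus $l$ is $B_l$. A shunt at the slack bus only translates the FR and is omitted. We write $j=\sqrt{-1}$ and use $^*$ for conjugation. Moduli and inequalities of vectors and matrices are entrywise.

There are $T$ periods of length $\Delta$. In period $t$, bus $l$ has a fixed load $s^{\rm L}_{l,t}$ and a converter absorbing $s_{l,t}$. Dropping $t$, the voltages $V$ and the imported complex power $y$ satisfy
\begin{equation}\label{eq-pf}
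\begin{gathered}
V=\one-\mathbf Z(u+n)^*,\qquad y=\one^\top(u+n),\\
u_l=s_l/V_l,\qquad n_l=s_l^{\rm L}/V_l-jB_lV_l^*.
\end{gathered}
\end{equation}
Thus $u$ and $n$ are the conjugate converter and passive currents. With $\langle x,x'\rangle=\Re(x^{*\top}\mathbf Rx')$, the active power balance is
\begin{equation}\label{eq-balance}
\one^\top\Re(s+s^{\rm L})=\Re y-\Lambda,\qquad \Lambda=\langle u+n,u+n\rangle .
\end{equation}

Voltage and ampacity limits are imposed in every period, and the voltage limits imply $1/2\le|V_l|\le2$. The converter limits are $s_{l,t}\in\mathcal S_{l,t}$, where $\mathcal S_{l,t}$ is a compact convex subset of the disc $|s|\le a_l$. The rating $a_l$ is zero at buses without a converter. Active power is split as $\Re s_{l,t}=p^{\rm st}_{l,t}+p^{\rm cu}_{l,t}$, with
\begin{equation}\label{eq-res}
\Big|\Delta\sum_{k\le t}p^{\rm st}_{l,k}\Big|\le E_l,\qquad |p^{\rm cu}_{l,t}|\le G_l,\qquad\forall\, l,t.
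\end{equation}
The first part is a lossless storage unit that starts half full. The second is a resource without an energy limit, such as curtailable generation, measured from the middle of its range. We take $E_l\le T\Delta a_l$ and $G_l\le a_l$, since larger values allow no further absorptions. The totals are $A=\sum a_l>0$, $E=\sum E_l$, and $G=\sum G_l$.

The exact FR $\YAC\subset\mathbb C^T$ is the compact set of schedules $(y_1,\dots,y_T)$ compatible with all these constraints.

\subsection{Area Retention}

For $\mathcal C\subset\mathbb C^T$, let $\area(\mathcal C)=\operatorname{vol}_{2T}(\mathcal C)^{1/T}$. For a product of planar sets, this is the geometric mean of their areas. The best retention of a convex inner approximation is
\begin{equation}
\rho=\sup\left\{\frac{\area(\mathcal C)}{\area(\YAC)}:\ \mathcal C\subseteq\YAC\ \text{convex}\right\}.
\end{equation}
For $T=1$, the ratio is the counterpart of the area ratio reported in \cite{liu}. The supremum puts no restriction on the shape of $\mathcal C$ or on the effort needed to find it.

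\subsection{Network Parameters and Assumptions}

Call a real vector $h$ a \emph{circulation} if $|h|\le a$ and $\one^\top h=0$. Define
\begin{equation}\label{eq-ellbeta}
\ell=a^\top\mathbf Ra,\qquad R=\ell/A^2,\qquad \beta=\max_{h,h'}\ h^\top\mathbf Rh',
\end{equation}
where $h$ ranges over circulations and $h'$ over real vectors with $|h'|\le a$. The number $\ell$ is the loss caused by all converters at rated current. The number $\beta$ measures how far the losses can be changed by exchanging current between converters.

Let $\bar a_l=a_l+|B_l|+\max_t|s^{\rm L}_{l,t}|$ be the total size of bus $l$, and put
\begin{equation}
\kappa=\max_l(|\mathbf Z|\bar a)_l,\quad
\bar\ell=\bar a^\top|\mathbf Z|a,\quad
\bar\beta=\max_h\ \bar a^\top|\mathbf Zh|,
\end{equation}
where $h$ is again a circulation. The loading $\kappa$ bounds the per-unit voltage drop at rated currents. The numbers $\bar\ell$ and $\bar\beta$ are versions of $\ell$ and $\beta$ that also count loads and reactances. By symmetry of $\mathbf Z$, $\ell\le\bar\ell\le\kappa A$.

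The assumptions share one parameter $\mu\in(0,1]$.
\begin{itemize}
\item[A1] \emph{Margin.} Each $\mathcal S_{l,t}$ contains the disc $|s|\le\mu a_l$. Every solution of \eqref{eq-pf} with $|s|\le\mu a$ and $|V-\one|\le\one/2$ meets the voltage and ampacity limits.
\item[A2] \emph{Storage share.} $\sum_l\min\{a_l,E_l/\Delta\}\ge\mu A$.
\item[A3] \emph{Commensurability.} $\mu\bar\ell\le\ell$ and $\mu\bar\beta\le\beta$.
\end{itemize}
The network limits may bind at larger activations than those in A1. Corollary~\ref{cor-radial} gives a line-by-line test for A3.

\section{Retention of Convex Inner Approximations}

\subsection{Matching Bounds}

Given a baseline $y^0$, real functions $\chi_t$ with $\chi_t(y_t^0)=0$, and $b>0$, define
\begin{equation}\label{eq-battery}
\mathcal B(\chi,b)=\Big\{y:\ |y_t-y_t^0|\le4b,\ \Big|\sum_{k\le t}\chi_k(y_k)\Big|\le b\ \ \forall t\Big\}.
\end{equation}
If the $\chi_t$ are affine, this set is convex. It is then a virtual battery with a power limit and an energy limit.

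\begin{theorem}\label{thm-main}
There is an absolute constant $c_0>0$, and there are constants $c_1,c_2>0$ depending only on $\mu$, with the following property. Suppose that A1--A3 hold and $\kappa\le c_0\mu$. Put
\begin{equation}
W=G+\frac{E}{T\Delta}+\beta .
\end{equation}
\begin{enumerate}
\item $\rho\le c_2\min\{1,W/\ell\}$.
\item $\rho\ge c_1\min\{1,W/\ell\}$. This ratio is reached by a set $\mathcal B(\lambda,b)\subseteq\YAC$ with affine $\lambda_t$.
\item There is a set $\mathcal B(\psi,b')\subseteq\YAC$ with smooth concave $\psi_t$ whose area ratio is at least $c_1$.
\end{enumerate}
In Items 2) and 3), the dispatch in period $t$ depends on the request only through $y_t$.
\end{theorem}

Averaging two schedules lowers the losses. To deliver the average, the DSO must dispose of the energy saved, and the three terms of $W$ are the ways of doing so. The proof uses two lemmas. The first separates the losses into a part determined by $y$ and a remainder of size $\beta$. The second shows that the DSO can control this remainder while holding $y$ fixed.

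For vectors supported on the converter buses, write $\|u\|=\max_{a_l>0}|u_l|/a_l$. Derivatives are real derivatives, and those with respect to such vectors are measured in this norm.

\begin{lemma}[Loss decomposition]\label{lem-loss}
Under the hypotheses of Theorem~\ref{thm-main}, there is $K=K(\mu)\ge1$ such that the following holds in each period. There are a disc $\mathcal D$ with radius $3.5A$ and center $y^{\rm L}$, and a smooth function $\Lambda^\circ$ on $\mathcal D$, such that, with $\Phi=\Lambda-\Lambda^\circ(y)$:
\begin{enumerate}
\item[a)] $|\nabla\Lambda^\circ|\le1/10$ and $R\,\mathbf I\preceq\nabla^2\Lambda^\circ\preceq3R\,\mathbf I$.
\item[b)] Every feasible operating point has $y\in\mathcal D$ and $|\Phi|\le K\beta$.
\item[c)] There is a smooth family of solutions of \eqref{eq-pf}, indexed by complex $\xi$ with $\|\xi\|\le\mu/2$, that meet the voltage, ampacity, and converter limits and satisfy
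$$
\Re s=\Re\xi,\quad \Im(y-y^{\rm L})=\one^\top\Im\xi,\quad |y-y^{\rm L}|\le A .
$$
As a function of $\xi$, $\Phi$ has first and second derivatives bounded by $K\beta$. Moreover $D^2\Phi[jh,jh']\ge\beta$, where $(h,h')$ attains the maximum in \eqref{eq-ellbeta}.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The constants in $O(\cdot)$ are absolute, and $c_0$ is taken small with respect to them. Put $|x|_{\bar a}=\bar a^\top|x|$. The definition of $\kappa$ and the symmetry of $\mathbf Z$ give
\begin{equation}\label{eq-schur}
|\mathbf Zx|_\infty\le\kappa\ \text{ if }|x|\le\bar a,\qquad
|\mathbf Zx|_{\bar a}\le\kappa|x|_1\ \text{ for all }x.
\end{equation}
The same bounds hold for $\mathbf R$.

\emph{Step 1: parametrization by $u$.} We use the standard fixed-point argument, see e.g.\ \cite{wang}. On $|V_l-1|\le1/2$, the function $n_l(V_l)$ is bounded by $2\bar a_l$, and its derivatives up to order three are $O(\bar a_l)$. For $\|u\|\le4$, the map $V\mapsto\one-\mathbf Z(u+n(V))^*$ is therefore a contraction of this polydisc. Its fixed point satisfies $|V-\one|_\infty\le4\kappa$ and is smooth in $u$. A feasible point has $\|u\|\le2$ and $|n|\le2\bar a$, so it lies in the polydisc and coincides with the fixed point. Thus $V,n,y,\Lambda$ are functions of $u$. Set $y^{\rm L}=y(0)$.

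\emph{Step 2: derivative bounds.} Fix directions $u_{(1)},u_{(2)},u_{(3)}$ of norm at most one. A subscript $I\subseteq\{1,2,3\}$ denotes the mixed derivative in the directions listed in $I$. Put
$$
\zeta=|\mathbf Z\,\Re u_{(1)}|_{\bar a}+|\mathbf Z\,\Im u_{(1)}|_{\bar a}.
$$
This number bounds both $|\mathbf Zu_{(1)}^*|_{\bar a}$ and $|\mathbf Ru_{(1)}|_{\bar a}$, and
\begin{equation}\label{eq-zeta}
\zeta\le2\bar\ell\ \text{ always},\qquad \zeta\le2\bar\beta\ \text{ if }\one^\top u_{(1)}=0 .
\end{equation}
For $I\ne\emptyset$ we have $V_I=-\mathbf Z(u_I+n_I)^*$, where $u_I=0$ if $|I|>1$. By the chain rule, $|n_{I,l}|$ is at most $O(\bar a_l)$ times the sum, over the partitions of $I$ into blocks $J$, of $\prod_J|V_{J,l}|$. Apply the first bound in \eqref{eq-schur}, and move the term containing $V_I$ to the left. Induction on $|I|$ gives
\begin{equation}\label{eq-sup}
|V_I|_\infty=O(\kappa),\qquad |n_I|\le O(\kappa)\,\bar a .
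\end{equation}
If $1\in I$, each product has one block containing 1. Hence $|n_I|_1\le O(1)\sum_{1\in J\subseteq I}|V_J|_{\bar a}$. The second bound in \eqref{eq-schur} gives $|V_I|_{\bar a}\le\zeta+\kappa|n_I|_1$. A second induction yields
\begin{equation}\label{eq-l1}
|n_I|_1=O(\zeta),\qquad y_I=\one^\top u_I+O(\zeta)\qquad(1\in I).
\end{equation}
For $1\in I$, the product rule gives
$$
\Lambda_I=2\langle u_{(1)},(u+n)_{I\setminus\{1\}}\rangle+2\sum_{1\in J\subseteq I}\langle n_J,(u+n)_{I\setminus J}\rangle .
$$
The sum is $O(\kappa\zeta)$ by \eqref{eq-schur} and \eqref{eq-l1}. Using \eqref{eq-sup} in the first term, we obtain
\begin{equation}\label{eq-Lder}
\Lambda_I=O(\zeta),\qquad \Lambda_{\{1,2\}}=2\langle u_{(1)},u_{(2)}\rangle+O(\kappa\zeta).
\end{equation}

\emph{Step 3: the loss curve.} Consider the proportional dispatch $u=ma/A$, with $m\in\mathbb C$ and $|m|\le4A$. By \eqref{eq-zeta} and \eqref{eq-l1}, the map $m\mapsto y-y^{\rm L}$ is the identity plus a map that vanishes at 0 and has $k$th derivative $O(\bar\ell/A^k)$ for $k=1,2,3$. Since $\bar\ell/A\le\kappa$, it is injective, and its image contains the disc of radius $3.5A$. Its inverse obeys derivative bounds of the same form. Write $m(y)$ for the resulting function on $\mathcal D$, and define
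$$
\Lambda^\circ(y)=\Lambda\big(m(y)a/A\big).
$$
By \eqref{eq-Lder} and the chain rule, for $k=1,2,3$,
\begin{equation}\label{eq-curve}
D^k\Lambda^\circ=O(\bar\ell/A^k),\qquad \nabla^2\Lambda^\circ=2R\,\mathbf I+O(\kappa\bar\ell/A^2).
\end{equation}
A3 gives $\kappa\bar\ell\le c_0\ell$, which proves a).

\emph{Step 4: the remainder.} For $\|u\|\le3$, \eqref{eq-l1} gives $y(u)\in\mathcal D$, so $\Phi(u)$ is defined. Suppose $\one^\top u_{(1)}=0$. Then $y_J=O(\bar\beta)$ if $1\in J$, and $y_J=O(A)$ for every other $J\ne\emptyset$. By \eqref{eq-curve}, the derivatives of $\Lambda^\circ(y(u))$ that involve $u_{(1)}$ are $O(\kappa\bar\beta)$. Together with \eqref{eq-Lder}, this gives, for $1\in I$,
\begin{equation}\label{eq-Phider}
\Phi_I=O(\bar\beta),\qquad \Phi_{\{1,2\}}=2\langle u_{(1)},u_{(2)}\rangle+O(\kappa\bar\beta).
\end{equation}
Let $\mathbf Pu=(\one^\top u)a/A$. Then $\|\mathbf Pu\|\le\|u\|$, $\Phi(\mathbf Pu)=0$, and $u-\mathbf Pu$ has zero sum. Therefore
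$$
\Phi(u)=\int_0^1D\Phi\big(\mathbf Pu+\theta(u-\mathbf Pu)\big)[u-\mathbf Pu]\,d\theta .
$$
Differentiate this identity up to twice in arbitrary unit directions. Every term is a derivative of $\Phi$ of order at most three, in directions of norm $O(1)$, one of which has zero sum. By \eqref{eq-Phider}, $\Phi$ and all its first and second derivatives are $O(\bar\beta)$. Since $\bar\beta\le\beta/\mu$, this proves b).

\emph{Step 5: change of coordinates.} Define
$$
\xi=\Re s+j\Big[\Im u+\Im(y-y^{\rm L}-\one^\top u)\,a/A\Big],
$$
where $s_l=V_lu_l$. The two equalities in c) hold by construction. By \eqref{eq-sup} and \eqref{eq-l1}, the map $u\mapsto\xi$ differs from the identity by $O(\kappa)$, together with its first two derivatives. It therefore has an inverse on $\|\xi\|\le1$ with the same property. For $\|\xi\|\le\mu/2$ we get $\|s\|\le\mu/2+O(\kappa)\le\mu$ and $|y-y^{\rm L}|\le A$, and A1 gives the limits. In the new coordinates, the first two derivatives of $\Phi$ remain $O(\bar\beta)$, and \eqref{eq-Phider} gives $D^2\Phi[jh,jh']=2\beta+O(\kappa\bar\beta)$. This is at least $\beta$, because $\kappa\bar\beta\le c_0\beta$.
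\end{IEEEproof}

\begin{lemma}[Dissipation by reactive circulation]\label{lem-circ}
Under the same hypotheses, let $\eta=\mu^2/(128K^2)$. In each period there is a point $y^0$ with $|y^0-y^{\rm L}|\le A$ for which the following holds. Put
\begin{equation}\label{eq-psi}
\psi(y)=\Re(y-y^0)-\Lambda^\circ(y)+\Lambda^\circ(y^0).
\end{equation}
Suppose that $y\in\mathbb C$ and a real vector $p$ satisfy
\begin{equation}\label{eq-request}
|y-y^0|\le\eta A,\quad \|p\|\le\eta,\quad |\one^\top p-\psi(y)|\le\eta\beta .
\end{equation}
Then \eqref{eq-pf} has a solution with import $y$ and $\Re s=p$ that meets the voltage, ampacity, and converter limits.
\end{lemma}

\begin{IEEEproof}
Use the family in Lemma~\ref{lem-loss}c). Between the points $\mp j\mu h'/4$, the derivative $D\Phi[jh]$ increases by at least $\mu\beta/2$. At one of them, call it $\xi^0$, its modulus is at least $\mu\beta/4$. Replacing $h$ by $-h$ if needed, assume $D\Phi(\xi^0)[jh]\ge\mu\beta/4$. Let $y^0$ be the import at $\xi^0$.

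Put $\alpha_0=\mu/(8K)$, so that $\mu\alpha_0=16K\eta$. For $|\alpha|\le\alpha_0$, let
$$
\xi(\alpha)=\xi^0+p+j\,\Im(y-y^0)\,a/A+j\alpha h .
$$
Its norm is at most $\mu/4+2\eta+\alpha_0\le\mu/2$. The corresponding solution has $\Re s=p$, and its import $\tilde y(\alpha)$ has the same imaginary part as $y$. Subtracting \eqref{eq-balance} at $\xi^0$ from \eqref{eq-balance} at $\xi(\alpha)$ gives
\begin{equation}\label{eq-ivt}
\psi(\tilde y(\alpha))=\one^\top p+\Phi(\xi(\alpha))-\Phi(\xi^0).
\end{equation}
By Taylor's formula,
$$
\begin{aligned}
\pm\big[\Phi(\xi(\pm\alpha_0))-\Phi(\xi^0)\big]
&\ge\beta\Big(\frac{\mu\alpha_0}{4}-\frac{K\alpha_0^2}{2}-2K\eta\Big)\\
&=K\eta\beta\ge\eta\beta .
\end{aligned}
$$
With \eqref{eq-request} and \eqref{eq-ivt}, this yields $\psi(\tilde y(-\alpha_0))\le\psi(y)\le\psi(\tilde y(\alpha_0))$. Hence $\psi(\tilde y(\alpha))=\psi(y)$ for some $\alpha$. Both points lie in $\mathcal D$, where $\psi$ is strictly increasing in the real part by Lemma~\ref{lem-loss}a). Thus $\tilde y(\alpha)=y$.
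\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-main}, Items 2) and 3)]
Take $y_t^0$ and the concave function $\psi_t$ from Lemma~\ref{lem-circ}. Let $\lambda_t$ be the affine function tangent to $\psi_t$ at $y_t^0$. Lemma~\ref{lem-loss}a) gives
\begin{equation}\label{eq-gap}
0\le\lambda_t(y_t)-\psi_t(y_t)\le\tfrac32R\,|y_t-y_t^0|^2 .
\end{equation}
Set
$$
b'=\frac{\eta\mu A}{4},\qquad b=\min\Big\{b',\sqrt{\frac{\eta W}{96R}}\Big\}.
$$
Let the shares $\gamma_l$ be proportional to $\min\{a_l,E_l/\Delta\}$ and sum to one. By A2,
\begin{equation}\label{eq-shares}
\gamma_lb'\le\eta a_l/4,\qquad \Delta\gamma_lb'\le\eta E_l/4 .
\end{equation}

\emph{Feasibility.} For $y\in\mathcal B(\psi,b')$, choose $p^{\rm st}_t=\gamma\,\psi_t(y_t)$ and $p_t^{\rm cu}=0$. Since $|\psi_t(y_t)|\le2b'$, \eqref{eq-shares} implies both \eqref{eq-res} and \eqref{eq-request}. Lemma~\ref{lem-circ} gives $y\in\YAC$.

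For $y\in\mathcal B(\lambda,b)$, put $\theta_t=(\lambda_t(y_t)-\psi_t(y_t))/W$. By \eqref{eq-gap}, $0\le\theta_t\le24Rb^2/W\le\eta/4$. Choose
$$
p^{\rm st}_{l,t}=\gamma_l\lambda_t(y_t)-\theta_t\frac{E_l}{T\Delta},\qquad p^{\rm cu}_{l,t}=-\theta_tG_l .
$$
The stored energy at bus $l$ changes by at most $\eta E_l/4+\eta E_l/4$, so \eqref{eq-res} holds. The sum $p_t=p_t^{\rm st}+p_t^{\rm cu}$ satisfies $\|p_t\|\le\eta/2+2\theta_t\le\eta$ and
$$
\one^\top p_t=\lambda_t(y_t)-\theta_t(W-\beta)=\psi_t(y_t)+\theta_t\beta .
$$
Thus \eqref{eq-request} holds and $y\in\YAC$. Both dispatches use only $y_t$ in period $t$.

\emph{Area.} Let $(\chi,\hat b)$ be $(\lambda,b)$ or $(\psi,b')$. Fix admissible $y_1,\dots,y_{t-1}$. The energy constraint in \eqref{eq-battery} confines $\chi_t(y_t)$ to an interval of length $2\hat b$ inside $[-2\hat b,2\hat b]$. Fix also $\Im(y_t-y_t^0)\in[-\hat b,\hat b]$, and let $\Re(y_t-y_t^0)$ run through $[-3\hat b,3\hat b]$. These points satisfy $|y_t-y_t^0|\le4\hat b$. By Lemma~\ref{lem-loss}a), $\chi_t$ increases along the segment with slope in $[0.9,1.1]$, and has modulus at most $\hat b/10$ at its midpoint. It therefore crosses the whole interval, over a length of at least $2\hat b/1.1$. The admissible $y_t$ thus have area at least $3\hat b^2$, and Fubini's theorem gives
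\begin{equation}\label{eq-area}
\area(\mathcal B(\chi,\hat b))\ge3\hat b^2 .
\end{equation}
By Lemma~\ref{lem-loss}b), $\area(\YAC)\le\pi(3.5A)^2$. Since $RA^2=\ell$, both items follow.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-main}, Item 1)]
Define
$$
F(y)=\frac1T\sum_t\Big(\Lambda_t^\circ(y_t)-\Re y_t+\one^\top\Re s_t^{\rm L}\Big).
$$
Averaging \eqref{eq-balance} over time and using \eqref{eq-res} and Lemma~\ref{lem-loss}b) gives $|F|\le KW$ on $\YAC$.

Let $\mathcal C\subseteq\YAC$ be convex with positive volume, and let $y$ be uniformly distributed on it. Its mean $\bar y$ belongs to $\mathcal C$. Put $M=\mathbb E\sum_t|y_t-\bar y_t|^2/T$. By Lemma~\ref{lem-loss}a),
\begin{equation}\label{eq-jensen}
RM/2\le\mathbb EF(y)-F(\bar y)\le2KW .
\end{equation}
Among distributions on $\mathbb R^{2T}$ with total variance $TM$, the isotropic Gaussian has the largest differential entropy, namely $T\log(\pi eM)$ \cite[Ch.~8]{cover}. The entropy of $y$ is $\log\operatorname{vol}(\mathcal C)$. Hence
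\begin{equation}\label{eq-upper}
\area(\mathcal C)\le\pi eM\le4\pi eKA^2\,W/\ell .
\end{equation}
Finally, $\area(\YAC)\ge3(\eta\mu A/4)^2$ by \eqref{eq-area}, and $\rho\le1$.
\end{IEEEproof}

\subsection{Closed Formula for Radial Networks}

In a radial network, line $l$ joins bus $l$ to its upstream bus $\operatorname{up}(l)$ and has impedance $z_l$ and resistance $r_l$. As in \cite{nick,liu}, $\mathbf H_{l,k}=1$ if bus $k$ is in the subtree rooted at $l$, and $\mathbf H_{l,k}=0$ otherwise. Then $\mathbf Z=\mathbf H^\top\operatorname{diag}(z)\mathbf H$. Let $A_l=(\mathbf Ha)_l$ and $\bar A_l=(\mathbf H\bar a)_l$ be the converter rating and the total size behind line $l$.

\begin{corollary}\label{cor-radial}
Let the network be radial, with A1, A2, and $\kappa\le c_0\mu$. Suppose that $7\mu|z_l|\bar A_l\le r_lA_l$ on every line with $A_l>0$. Then A3 holds and, up to factors depending only on $\mu$,
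\begin{equation}\label{eq-law}
\rho\asymp\min\left\{1,\ \frac{G+\dfrac{E}{T\Delta}+\sum_lr_lA_l^2\Big(1-\dfrac{A_l}{A}\Big)}{\sum_lr_lA_l^2}\right\}.
\end{equation}
\end{corollary}

\begin{IEEEproof}
We have $h^\top\mathbf Rh'=\sum_lr_l(\mathbf Hh)_l(\mathbf Hh')_l$, so $\ell=\sum_lr_lA_l^2$. Put $\beta_*=\sum_lr_lA_l\min\{A_l,A-A_l\}$. A circulation satisfies $|(\mathbf Hh)_l|\le\min\{A_l,A-A_l\}$. Hence $\beta\le\beta_*$, and the hypothesis gives $7\mu\bar\beta\le\beta_*$ and $7\mu\bar\ell\le\ell$. The sum in the numerator of \eqref{eq-law} lies between $\beta_*/2$ and $\beta_*$. It remains to prove $\beta_*\le7\beta$.

Call a line heavy if $A_l>A/2$ and light otherwise, and split $\beta_*=\beta_{\rm H}+\beta_{\rm L}$ accordingly. The maximal subtrees behind light lines are disjoint. They can be merged into at most three groups of rating at most $A/2$, since among four or more groups the two smallest have total rating at most $A/2$. For a group of rating $A'$, set $h_l=a_l$ on the group and $h_l=-a_lA'/(A-A')$ elsewhere. With $h'=h$, we see that $\beta$ is at least the contribution of the group to $\beta_{\rm L}$. Thus $\beta_{\rm L}\le3\beta$.

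The subtrees behind heavy lines are nested. Order the buses so that their complements are initial segments. Let $h_l=-a_l$ on the first half of the total rating and $h_l=a_l$ on the second half, giving a bus that straddles the midpoint its net value. Then $(\mathbf Hh)_l=A-A_l$ on every heavy line. Taking $h'=a$ gives $\beta\ge\beta_{\rm H}-\beta_{\rm L}$. Therefore $\beta_*\le\beta+2\beta_{\rm L}\le7\beta$.
\end{IEEEproof}

\section{Explicit FR Construction}

Theorem~\ref{thm-main} determines the order of $\rho$. When the reserve is much larger than the losses, one also wants a ratio close to one, with explicit constants. This section provides it without using A1--A3 or the bound on $\kappa$. The resource constraints may be any convex constraints, coupled in time or not.

\subsection{Shrinking the SOCP Relaxation}

Write the exact feasible set over the whole horizon as
\begin{equation}\label{eq-lifted}
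\XAC=\{x\in\mathcal P: f(x)=\phi(x)\},\qquad \phi_k=|w_k|^2/v_k .
\end{equation}
Here $\mathcal P$ is convex, and $y$, $f_k$, $w_k$, $v_k$ are affine in $x$. We assume $0<v_k(x')\le\nu v_k(x)$ for all $x,x'\in\mathcal P$.

The radial branch flow model of \cite{nick,liu} has this form. There $k$ indexes a line and a period, $f_k$ is the squared series current, $w_k$ is the power entering the series element, and $v_k$ is the squared upstream voltage. One can take $\nu=v^{\max}/v^{\min}$, the ratio of the squared voltage limits.

A meshed network also has this form, with $v_k=\nu=1$. Use the deviations $\delta V,\delta I$ of nodal voltages and currents from reference values. The non-convex terms are $|\delta V_l|^2$ and $\delta V_l\,\delta I_l^*$, and the latter equals $(4c)^{-1}\sum_{i=0}^3j^i|\delta V_l+j^ic\,\delta I_l|^2$ for any $c>0$. One variable $f_k$ is introduced for each squared modulus.

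Let $\bar f>0$ bound $f$ on $\XAC$. Define the SOCP relaxation
$$
\mathcal X_{\rm R}=\{x\in\mathcal P:\phi(x)\le f(x)\le\bar f\},\qquad \mathcal Y_{\rm R}=y(\mathcal X_{\rm R}).
$$
Given $\tau>0$ and $\epsilon\in[0,1]$, a \emph{reserve policy} for a schedule $y^{\rm r}$ is an affine map $x^{\rm r}$ from the box $\mathcal F=[-\tau\bar f,\epsilon\bar f]$ into $\mathcal P$ such that, for all $\varphi\in\mathcal F$,
\begin{equation}\label{eq-policy}
y(x^{\rm r}(\varphi))=y^{\rm r},\quad f(x^{\rm r}(\varphi))=\varphi,\quad \phi(x^{\rm r}(\varphi))\le\epsilon\bar f .
\end{equation}
In the radial case, the policy holds the import fixed in a linear model whose losses are prescribed and may be negative. Affine recourse \cite{louca} and self-mapping certificates \cite{lee} are established tools for AC feasibility. Here they are applied to a convex combination of a relaxed solution and the policy.

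\begin{theorem}\label{thm-shrink}
Suppose that a reserve policy exists.
\begin{enumerate}
\item With $\sigma=\tau/(1+\tau)$,
\begin{equation}\label{eq-sandwich}
y^{\rm r}+\sigma(\mathcal Y_{\rm R}-y^{\rm r})\subseteq\YAC\subseteq\mathcal Y_{\rm R}.
\end{equation}
The convex set on the left has area at least $\sigma^2\area(\YAC)$. For a convex cost $J$, its point associated with $x\in\mathcal X_{\rm R}$ can be delivered at cost at most $\sigma J(x)+(1-\sigma)\max_{\mathcal F}J(x^{\rm r})$.
\item If $\tau\ge\nu+2\sqrt{\nu\epsilon}$, then $\YAC$ is star-shaped about $y^{\rm r}$.
\item If this inequality is strict, the dispatches in Items 1) and 2) are obtained by iterating a contraction with factor at most $(\sqrt\nu+\sqrt\epsilon)^2/(\tau+\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For $x\in\mathcal X_{\rm R}$ and any $\sigma\in[0,1)$, put
$$
x_\varphi=\sigma x+(1-\sigma)x^{\rm r}(\varphi),\qquad
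\Gamma(\varphi)=\frac{\phi(x_\varphi)-\sigma f(x)}{1-\sigma}.
$$
Then $x_\varphi\in\mathcal P$ and $y(x_\varphi)=\sigma y(x)+(1-\sigma)y^{\rm r}$. If $\Gamma(\varphi)=\varphi$, then $f(x_\varphi)=\phi(x_\varphi)$, so $x_\varphi\in\XAC$. By Brouwer's theorem, a fixed point exists whenever $\Gamma(\mathcal F)\subseteq\mathcal F$. Convexity of $\phi$ always gives $\Gamma(\varphi)\le\phi(x^{\rm r}(\varphi))\le\epsilon\bar f$.

For $\sigma=\tau/(1+\tau)$, the bound $\phi\ge0$ gives $\Gamma\ge-\tau\bar f$. This proves \eqref{eq-sandwich}. The area bound follows by scaling, and the cost bound by convexity of $J$.

For the other items, consider the tangent of $\phi_k$ at $x$,
$$
\Theta_k(x';x)=\frac{2\Re(w_k(x)^*w_k(x'))}{v_k(x)}-\frac{|w_k(x)|^2v_k(x')}{v_k(x)^2}.
$$
It is affine in $x'$, is at most $\phi_k(x')$, and equals $\phi_k(x)$ at $x'=x$. If $x,x'\in\mathcal P$ satisfy $\phi(x)\le\bar f$ and $\phi(x')\le\epsilon\bar f$, then
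\begin{equation}\label{eq-tangent}
-(\nu+2\sqrt{\nu\epsilon})\bar f\le\Theta(x';x)\le\epsilon\bar f .
\end{equation}
For $x\in\XAC$, the inequality $\phi(x_\varphi)\ge\Theta(x_\varphi;x)$ gives $\Gamma(\varphi)\ge\Theta(x^{\rm r}(\varphi);x)\ge-\tau\bar f$ for every $\sigma\in[0,1)$. This proves Item 2).

The derivative of $\Gamma$ at $\varphi$ is the linear part of the affine map $\varphi'\mapsto\Theta(x^{\rm r}(\varphi');x_\varphi)$. Since $\phi(x_\varphi)\le\bar f$, \eqref{eq-tangent} shows that this map sends a box with sides $(\tau+\epsilon)\bar f$ into a box with sides $(\sqrt\nu+\sqrt\epsilon)^2\bar f$. The ratio of the sides bounds the derivative in the maximum norm weighted by $\bar f$. This proves Item 3).
\end{IEEEproof}

\subsection{Reserve Test for Radial Networks}

Consider a radial network without shunts, with $v^{\min}\le1$ and $\bar f_l$ no larger than the squared ampacity. Let $\mathcal P$ consist of the voltage and resource limits, the constraints $|S_l|^2\le\bar f_lv_{\operatorname{up}(l)}$, and the equations
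\begin{equation}\label{eq-distflow}
\begin{aligned}
S_l&=\textstyle\sum_k\mathbf H_{l,k}(s_k+s_k^{\rm L}+z_kf_k),\\
v_l&=v_{\operatorname{up}(l)}-2\Re(z_l^*S_l)+|z_l|^2f_l .
\end{aligned}
\end{equation}
Let $\hat S,\hat v$ solve \eqref{eq-distflow} with $f=0$ for a base dispatch $s^{\rm b}$. Choose shares $\gamma\ge0$ that sum to one, and put
$$
\begin{aligned}
M_l&=\textstyle\sum_k|\mathbf H_{l,k}-(\mathbf H\gamma)_l|\,|z_k|\bar f_k,\\
N_l&=\textstyle\sum_k\mathbf H_{k,l}\big(2|z_k|M_k+|z_k|^2\bar f_k\big).
\end{aligned}
$$

\begin{proposition}\label{prop-test}
Let $\tau\ge1$. Suppose that the resources admit every dispatch $(s_t^{\rm b}+\gamma\,\omega_t)_t$ with complex $|\omega_t|\le\tau\sum_k|z_k|\bar f_k$. Suppose also that, for every line and period,
$$
\begin{gathered}
|\hat S_l|+\tau M_l\le\sqrt{v^{\min}\bar f_l},\\
v^{\min}+\tau N_l\le\hat v_l\le v^{\max}-\tau N_l .
\end{gathered}
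$$
Then a reserve policy with $\epsilon=1$ exists.
\end{proposition}

\begin{IEEEproof}
In each period set $f=\varphi$ and $s=s^{\rm b}-\gamma\sum_kz_k\varphi_k$, and solve \eqref{eq-distflow}. The import $\sum_k(s_k+s_k^{\rm L}+z_kf_k)$ does not depend on $\varphi$. Since $|\varphi|\le\tau\bar f$, we have $|S_l-\hat S_l|\le\tau M_l$ and $|v_l-\hat v_l|\le\tau N_l$. The hypotheses give membership in $\mathcal P$ and \eqref{eq-policy}.
\end{IEEEproof}

\section{Analytical Examples}

\subsection{Illustrative 2-node network}

Take one line of impedance $z=r+jx$ without shunts or loads, with ampacity $|y_t|\le1$ and one converter. Let $|z|$ be small enough that the voltage and converter limits are inactive. Then $\Re s_t=\Re y_t-r|y_t|^2$ exactly. The argument of \eqref{eq-jensen}--\eqref{eq-upper} gives, for every convex $\mathcal C\subseteq\YAC$,
$$
\area(\mathcal C)\le\frac{2\pi e}{r}\Big(G+\frac{E}{T\Delta}\Big).
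$$
For $r=0.05$, $G=0$, and $E=0.5$ p.u.\ hours, the bound over one week is about $1.02$, against the area $\pi$ of the ampacity disc. Over one day the bound is not restrictive.

The same network shows that Theorem~\ref{thm-shrink} is sharp. Fix $\tau$, and take $G=0$ and $E=\tau rT\Delta$. For small $|z|$, the choice $y^{\rm r}=0$ and $s_t=-z\varphi_t$ is a reserve policy with $\bar f=1$, $\epsilon=0$, and $\nu=1$. Put $P=r(1+\tau)$. The constant schedules $y^\pm=P\pm j\sqrt{1-P^2}$ charge at rate $r\tau$, so both are feasible.

Scaled by $\sigma\in[0,1]$, their midpoint is feasible only if $\sigma P-r\sigma^2P^2\le r\tau$. This forces
$$
\sigma\le\frac{\tau}{1+\tau}+r^2(1+\tau).
$$
Letting $z\to0$ shows that no larger function of $\tau$ can serve as the factor in \eqref{eq-sandwich}, even if $\mathcal Y_{\rm R}$ is replaced by the convex hull of $\YAC$.

The schedule $\sigma y^+$ charges at rate $r\tau+r(\sigma-\tau)(1-\sigma)$, and is infeasible for $\tau<\sigma<1$. Hence this FR is star-shaped about 0 exactly when $\tau\ge1$, which is the threshold in Item 2).

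\subsection{Dependence on topology}

Assume the hypotheses of Corollary~\ref{cor-radial} with a fixed $\mu$, and let $G=0$.
\begin{itemize}
\item With one storage plant in a loaded feeder, each $A_l$ is 0 or $A$. Hence $\rho\asymp\min\{1,E/(T\Delta\ell)\}$, which tends to zero with the horizon.
\item With two equal plants on spurs of resistance $r_{\rm s}$ behind a common trunk of resistance $r_{\rm c}$, the retention at long horizons is of order $r_{\rm s}/(r_{\rm s}+r_{\rm c})$.
\item Take two lines of equal resistance in series, with a storage plant at the far end. Add at the middle bus a purely reactive converter holding a fraction $\delta\le1/2$ of the total rating. The retention at long horizons rises from zero to order $\delta$.
\end{itemize}

\subsection{Scalability and conservativeness}

Consider a radial network of any size without shunts, with all $a_l>0$, ampacities $A_l$, and voltage limits $0.9$ and $1.1$. Let $\kappa'=\max_l\sum_k\mathbf H_{k,l}|z_k|A_k\le0.05$. Suppose that $|\hat S_l|\le0.3A_l$, and that each bus can deviate from its base dispatch by any complex power of modulus up to $0.3a_l$ in every period.

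Take $\bar f_l=A_l^2$ and $\gamma=a/A$. Exchanging the order of summation gives $\sum_k\mathbf H_{l,k}|z_k|A_k^2\le\kappa'A_l$ and $\sum_k|z_k|A_k^2\le\kappa'A$. Hence $M_l\le2\kappa'A_l$ and $N_l\le5\kappa'^2$. Also $|\hat v_l-1|\le0.6\kappa'$. Proposition~\ref{prop-test} therefore applies with $\tau=0.3/\kappa'\ge6$, while $\nu+2\sqrt\nu<4$. The exact FR is star-shaped, and \eqref{eq-sandwich} retains at least 73\% of its area for $\kappa'=0.05$ and at least 93\% for $\kappa'=0.01$.

\section{Discussion}

The upper bound of Theorem~\ref{thm-main} applies to every method that returns a convex subset of the FR, including any multi-period version of the procedure in \cite{liu}. The ratio $\beta/\ell$ does not change when all impedances are scaled down. Without curtailment, small losses therefore postpone the loss of retention but do not remove it, although the lossless model is convex. When $\beta$ dominates $W$, the convex set constructed here relies on deliberately raising the losses. The set in Item 3) avoids the decay in area, at the price of a nonlinear energy constraint in the TSO's problem.

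Several limitations remain. The constants in Theorem~\ref{thm-main}, including the loading threshold $c_0$, have not been evaluated, so the theorem is a scaling law and does not predict the ratio of a given feeder. It assumes a fixed slack voltage and lossless storage without a terminal constraint. Without A3, the factor $\bar\beta/\beta$ may be large, and matching bounds are not claimed. Theorem~\ref{thm-shrink} has explicit constants but requires a reserve policy, for which a closed test is given only in radial networks without shunts. No benchmark simulations are reported.

\section{Conclusion}

For lightly loaded AC networks satisfying A1--A3, the best area retention of a convex inner approximation of the time-coupled FR is of order $\min\{1,W/\ell\}$. It is governed by the power that can be curtailed, stored, or dissipated by circulation, relative to the losses at full activation. A virtual battery attains this order, and one loss curve per period gives a constant ratio at every horizon. When a reserve policy exists, a shrunken SOCP relaxation gives an explicit AC feasible set with a sharp shrinking factor. Open questions include the best constants, the effect of conversion losses, and the extension to a variable interface voltage.

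\end{document}
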